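\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal estimation of the integrated AUC at every distribution when the gold standard is continuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) requires a binary gold standard. For a continuous gold standard, Wang and Chang averaged the AUC over cutting points and proved, under regularity conditions, that the empirical and smoothed estimates of this index are strongly consistent. We determine how accurate these estimates are. For every joint distribution, every weight on the cutting points and every sample size, we prove a quantitative strong law whose rate equals the local minimax risk at that distribution, up to absolute constants. We then give necessary and sufficient conditions for root-$n$ consistency and for root-$n$ asymptotic normality, together with an explicit variance estimate. For variables with a bounded density, smoothing preserves both properties when the window width is $O(n^{-1/2})$, and this order cannot be enlarged. Finally, for each weight we find the minimax rate for selecting the best sparse linear combination of variables. The results are illustrated with normal and lognormal gold standards.
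\end{abstract}

\noindent\textit{Keywords:} ROC curve, Area under curve, Gold standard, Local minimax risk, Asymptotic normality

\section{Introduction}

An ROC curve compares two groups of subjects, so it can be drawn only after a gold standard has declared who is diseased. Many gold standards, such as glycosylated hemoglobin in diabetes, are measured on a continuous scale, and the cutting point that turns them into a diagnosis is open to revision. To free the evaluation of a variable from this choice, Wang and Chang (2011) averaged the AUC over the cutting points with respect to a weight function, and called the result $AUC_I$. Their main theoretical result is strong consistency. They prove it for the empirical estimate (their Theorem 2.1), for a smoothed estimate with window width $n^{-\alpha}$, $1/5<\alpha<1/2$ (Theorem 3.3), and for one fixed linear combination of variables (Theorem 3.4), all under continuity assumptions on the densities. No rate, limit law or variance formula is given. The difficulty lies at the two ends of the scale. There one of the groups has few or no subjects, however large the sample is, and the influence function of the AUC is unbounded.

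Several related indexes have been studied. Obuchowski (2006) proposed a concordance measure for a continuous gold standard, and Chang (2013) considered linear combinations that maximize an ROC-type measure in this setting. In Gneiting and Walz (2022), the AUC is averaged over the sample cutting points. Recently, Walz et al.\ (2025) identified the population version for continuous outcomes, in which the $u$-quantile receives the weight $6u(1-u)$, and proved a central limit theorem. This particular weight cancels the singularity at the two ends. Gaussian limits for the related time-dependent partial AUC are given in Hung and Chiang (2011). For rank statistics of independence with unbounded scores, Ruymgaart et al.\ (1972) and Ruymgaart (1974) proved asymptotic normality under growth and smoothness conditions. Those conditions are only sufficient; exact conditions are known for univariate L-statistics (Mason and Shorack, 1992). For combinations of variables, Cl\'emen\c{c}on et al.\ (2008) and Fan et al.\ (2020) obtained uniform bounds for ranking criteria with bounded kernels. To our knowledge, neither an optimal rate nor an exact condition for normality has been available for $AUC_I$ with a general weight.

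In this paper, the consistency theorem is replaced by a finite-sample result without regularity conditions. It gives an explicit rate for each distribution and weight, and shows that no estimate does better by more than an absolute factor, even if the true distribution is known to be one of two. This way of judging an estimate at each individual distribution is taken from Cai and Low (2015), and rests on the Hellinger modulus of Donoho and Liu (1991). We also characterize the distributions and weights for which the estimate is root-$n$ consistent, and those for which it is root-$n$ normal. Lastly, we find the admissible window widths and the minimax rate for the best linear combination.

Section 2 treats a single variable and contains the two main theorems. Smoothing and linear combinations are discussed in Section 3. Examples follow in Section 4, and conclusions in Section 5. The longer proofs are collected in the Appendix.

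\section{The Integrated AUC with a Continuous Gold Standard}

We begin with the notation. Let $P$ be the joint distribution of a variable $Y$ and a gold standard $Z$, and let $F$ be the distribution function of $Z$. A cutting point $t$ defines the controls by $Z\in I_0(t)=(-\infty,t]$ and the cases by $Z\in I_1(t)=(t,\infty)$. Put
\[
\pi_j(t)=\pr\{Z\in I_j(t)\},\qquad q(t)=\min\{\pi_0(t),\pi_1(t)\}.
\]
Let $\psi(u)$ equal $1$, $1/2$ or $0$ according as $u>0$, $u=0$ or $u<0$. Let $Y_t^0$ and $Y_t^1$ be independent, with $Y_t^j$ distributed as $Y$ given $Z\in I_j(t)$. For a probability measure $\nu$ on the cutting points, the index of Wang and Chang (2011) is
\[
AUC_I=\int A(t)\,\nu(dt),\qquad A(t)=\E\,\psi(Y_t^1-Y_t^0),
\]
where we set $A(t)=1/2$ if $q(t)=0$. Their weight function $f_c$ corresponds to $\nu(dt)=f_c(t)\,dt$. Unless stated otherwise, $\nu$ is nonrandom and nothing is assumed about $P$ or $\nu$. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

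\subsection{Accuracy of the Estimate of $AUC_I$}

Let $(Y_i,Z_i)$, $i\ge1$, be independent with distribution $P$. Write $\PP_n$ for the empirical distribution of the first $n$ pairs, and $\PP_n g$ for the average of a function $g$ over them. If $N_0$ and $N_1$ are the numbers of controls and cases at $t$, the empirical estimate is
\begin{equation}\label{est}
\hat A_{I,n}=\int\hat A_n(t)\,\nu(dt),\qquad
\hat A_n(t)=\frac1{N_0N_1}\sum_{i,i'\le n:\ Z_{i'}\le t<Z_i}\psi(Y_i-Y_{i'}),
\end{equation}
with the original convention that $\hat A_n(t)=1/2$ if $N_0N_1=0$.

The influence function of the AUC at one cutting point is classical (Hoeffding, 1948; DeLong et al., 1988). With $\xi_{1t}(y)=\E\psi(y-Y_t^0)-A(t)$ and $\xi_{0t}(y)=\E\psi(Y_t^1-y)-A(t)$, it is
\[
\phi_t(y,z)=\sum_{j=0}^1\frac{\one\{z\in I_j(t)\}}{\pi_j(t)}\,\xi_{jt}(y),
\]
and we put $\phi_t=0$ if $q(t)=0$. It satisfies $\E\phi_t=0$, $\E|\phi_t|\le2$, $\E\phi_t^2\le2/q(t)$ and $|\phi_t|\le1/q(t)$. Hence we may define
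\[
J=\int\phi_t\,\nu(dt),\qquad J_n=\int_{q\ge1/n}\phi_t\,\nu(dt),\qquad
\sigma^2=\E J^2\le\infty,\qquad \sigma_n^2=\E J_n^2 .
\]
The rate that governs the problem is
\begin{equation}\label{rate}
r_n(P)=\frac{\sigma_n}{\sqrt n}+b_n,\qquad b_n=\int w_n\,d\nu,\qquad
w_n(t)=\min\Big\{1,\frac1{nq(t)}\Big\},
\end{equation}
where $w_n(t)=1$ if $q(t)=0$. Note that $|J_n|\le nb_n$. Let $\hat\sigma$ be the value of $\sigma$ when $P$ is replaced by $\PP_n$. Finally, let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
\[
\mathcal N_n(P)=\{Q:\ d_H(P,Q)^2\le1/(4n)\}.
\]
A sample of size $n$ cannot reliably distinguish a member of this set from $P$.

\begin{theorem}\label{thm:main}
For every $P$, every $\nu$ and every $n\ge1$, the following hold.
\begin{itemize}
\item[(a)] The estimate satisfies
\[
\Big\|\sup_{m\ge n}\big|\hat A_{I,m}-AUC_I-\PP_mJ_n\big|\Big\|_2\le Cb_n,\qquad
\Big\|\sup_{m\ge n}\big|\hat A_{I,m}-AUC_I\big|\Big\|_2\le Cr_n(P).
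\]
\item[(b)] There is a $Q\in\mathcal N_n(P)$ such that every estimate $T$ based on $n$ observations satisfies
\[
\max\big\{\E_P|T-AUC_I(P)|,\ \E_Q|T-AUC_I(Q)|\big\}\ge c\,r_n(P).
\]
On the other hand, $\E_Q|\hat A_{I,n}-AUC_I(Q)|\le Cr_n(P)$ for all $Q\in\mathcal N_n(P)$.
\item[(c)] $\E|\hat\sigma-\sigma_n|\le C\sqrt n\,b_n$.
\end{itemize}
\end{theorem}
\noindent(The proof is given in Appendix A.)

Thus $r_n(P)$ is, up to absolute constants, the minimax risk over $\mathcal N_n(P)$, and the single estimate (\ref{est}) attains it at all $P$ simultaneously. Part (a) contains strong consistency. Indeed, cutting points with $q=0$ cause no error, and once they are removed, $r_n\le\int(\sqrt{2w_n}+w_n)\,d\nu\to0$. The theorem also yields confidence intervals without resampling.

\begin{corollary}\label{cor:student}
If $\sqrt n\,b_n/\sigma_n\to0$, then $\sqrt n(\hat A_{I,n}-AUC_I)/\hat\sigma$ converges in distribution to $N(0,1)$. Here $\sigma_n$ may diverge, and $P$ and $\nu$ may depend on $n$.
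\end{corollary}
\noindent\textbf{Proof of Corollary \ref{cor:student}.}
Since $|J_n|\le nb_n=o(\sqrt n\sigma_n)$, Lindeberg's theorem applies to $\sqrt n\,\PP_nJ_n/\sigma_n$. The remainder is negligible by (a), and $\hat\sigma/\sigma_n\to1$ in probability by (c). \qed

\subsection{When the Estimate is Root-$n$ Normal}

For a fixed distribution, the behavior of $\GG_n=\sqrt n(\hat A_{I,n}-AUC_I)$ is decided by $\sigma$ and by
\[
\beta(u)=\int_{q(t)\le u}\big|A(t)-\tfrac12\big|\,\nu(dt),
\]
which measures the diagnostic power that the weight collects from extreme cutting points.

\begin{theorem}\label{thm:iff}
Suppose that $F$ is continuous. Then:
\begin{itemize}
\item[(a)] $\GG_n$ is bounded in probability if and only if $\sigma<\infty$ and $\beta(u)=O(\sqrt u)$ as $u\downarrow0$.
\item[(b)] $\GG_n$ converges to some normal distribution, possibly degenerate, if and only if $\sigma<\infty$ and $\beta(u)=o(\sqrt u)$ as $u\downarrow0$. In that case $\GG_n=\sqrt n\,\PP_nJ+o_p(1)$ and the limit is $N(0,\sigma^2)$.
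\end{itemize}
\end{theorem}
\noindent(The proof is given in Appendix B. Its main point is that the errors at different extreme cutting points cannot cancel.)

The condition $\sigma<\infty$ has a simple explicit form. Let $T_0=\{t:0<F(t)\le1/2\}$ and $T_1=\{t:1/2<F(t)<1\}$. For $t\in T_j$, let $H_t=I_j(t)$ be the half-line of the smaller group. Any two of these half-lines are nested or disjoint. Put $G(y)=\E\psi(y-Y)$, $V=G(Y)$ and $v(t)=\var(V\mid Z\in H_t)$, and define a symmetric kernel by
\begin{equation}\label{kernel}
K(t,t')=\frac{v(t)}{q(t')}\ \text{ if }H_t\subset H_{t'},\qquad K(t,t')=0\ \text{ if }H_t\cap H_{t'}=\emptyset .
\end{equation}
Double integrals below are taken over $\{q>0\}^2$ with respect to $\nu\times\nu$, unless a smaller domain is shown. Lemma \ref{lem:cov} proves that $\sigma<\infty$ if and only if $\iint K<\infty$. This gives a criterion for choosing a weight that is safe for all variables.

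\begin{corollary}\label{cor:weight}
Fix a continuous $F$ and a weight $\nu$. Then $\GG_n$ is asymptotically normal for every $P$ under which $Z$ has distribution $F$ if and only if
\begin{equation}\label{safe}
\iint\frac{\nu(dt)\,\nu(dt')}{\max\{q(t),q(t')\}}<\infty .
\end{equation}
\end{corollary}
\noindent\textbf{Proof of Corollary \ref{cor:weight}.}
The integrand in (\ref{safe}) dominates $K$, and its integral over $\{0<q\le u\}^2$ dominates $\beta(u)^2/u$. This proves sufficiency. If $Y$ is continuous and independent of $Z$, then $v\equiv1/12$, so $\sigma<\infty$ forces the integrals over $T_0^2$ and $T_1^2$ in (\ref{safe}) to be finite. The kernel $\min\{1/q(t),1/q(t')\}$ is positive semidefinite, so the integral over $T_0\times T_1$ is finite by the Cauchy--Schwarz inequality. \qed

\section{Smooth estimates and linear combinations of variables}

To search for a good combination of variables, Wang and Chang (2011), following Ma and Huang (2005), replace $\psi(u)$ by $S_h(u)=S(u/h)$, where $S(u)=1/(1+e^{-u})$. Let $\hat A_n(t;h)$ and $\hat A_{Is}(h)$ be the resulting versions of (\ref{est}). Let $A(t;h)$ and $AUC_{Is}(h)$ be their population counterparts, and set $S_0=\psi$. We consider one variable first and then linear combinations.

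\subsection{Choice of the Window Width}

Theorem 3.3 of Wang and Chang (2011) makes the following assumption, which we call (W). The densities $f_Y$ and $f_Z$ are positive and bounded, and both $f_Y$ and $y\mapsto\pr(Z\le z\mid Y=y)$ are uniformly continuous.

\begin{theorem}\label{thm:smooth}
Let $h_n$ be positive numbers tending to zero.
\begin{itemize}
\item[(a)] For every $P$ and $\nu$, $\hat A_{Is}(h_n)\to AUC_I$ almost surely.
\item[(b)] If $Y$ has a density bounded by $M$, then $\E|\hat A_{Is}(h)-\hat A_{I,n}|\le3Mh$ and $|AUC_{Is}(h)-AUC_I|\le3Mh$ for all $h$ and $\nu$. If also $h_n=O(n^{-1/2})$, then $\sqrt n\,\E|\hat A_{Is}(h_n)-\hat A_{I,n}|\to0$. Hence Theorem \ref{thm:iff} holds with $\hat A_{Is}(h_n)$ in place of $\hat A_{I,n}$.
\item[(c)] If $\sqrt n\,h_n$ is unbounded, then there is a $P$ satisfying (W), with $Z\sim N(0,1)$, such that for $\nu=N(0,1)$ the sequence $\GG_n$ is asymptotically normal but $\sqrt n\{\hat A_{Is}(h_n)-AUC_I\}$ is not bounded in probability.
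\end{itemize}
\end{theorem}
\noindent(The proof is given in Appendix C.)

\begin{remark}
By (a), consistency needs neither (W) nor a particular order of $h_n$. By (c), each of the widths $n^{-\alpha}$ with $1/5<\alpha<1/2$ can destroy the root-$n$ rate under (W).
\end{remark}

\subsection{Estimation of the Best Linear Combination}

Let $X\in\R^p$ be a vector of variables. An argument $l$ will indicate that $Y=l^TX$. For $1\le s\le p$, let $L_s$ be the set of $l\in\R^p$ with at most $s$ nonzero components; the choice $s=p$ imposes no restriction. Put $d=s\log(ep/s)$ and define $\rho_n\ge0$ by
\begin{equation}\label{rho}
\rho_n^2=\iint\min\Big\{1,\frac{d}{n\max\{q(t),q(t')\}}\Big\}\,\nu(dt)\,\nu(dt').
\end{equation}
The regret of a data-based choice $\hat l$ is $\sup_{l\in L_s}AUC_I(l)-\E\,AUC_I(\hat l)$.

\begin{theorem}\label{thm:linear}
\begin{itemize}
\item[(a)] For every distribution of $(X,Z)$ and every $\nu$,
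\[
\E\sup_{l\in L_s,\ h\ge0}\big|\hat A_{Is}(l,h)-AUC_{Is}(l,h)\big|\le C\rho_n .
\]
In particular, a maximizer of $\hat A_{I,n}(l)$ over $L_s$ has regret at most $2C\rho_n$.
\item[(b)] For every continuous $F$, all $\nu,n,p,s$, and every rule $\hat l$ with values in $\R^p$, there is a distribution of $(X,Z)$ with $Z\sim F$ under which the regret is at least $c\rho_n$.
\item[(c)] Fix $F$, and let $p$, $s$ and the joint distribution depend on $n$, with $d/n\to0$. Let $\hat\nu_n$ be data-dependent weights such that $\lim_{\delta\downarrow0}\limsup_n\hat\nu_n(0<q\le\delta)=0$ almost surely. Then, almost surely,
\[
\sup_{l\in L_s,\ h\ge0}\int\big|\hat A_n(t;l,h)-A(t;l,h)\big|\,\hat\nu_n(dt)\to0 .
\]
\end{itemize}
\end{theorem}
\noindent(The proof is given in Appendix D.)

\begin{remark}
If $F$ is continuous and $\nu(q>0)>0$, the minimax regret tends to zero exactly when $s\log(ep/s)=o(n)$. Under (\ref{safe}) its order is $\min\{1,\sqrt{d/n}\}$. Suppose next that $l^TX$ has a density bounded by $M$ for all $l$ in some $L\subset L_s$. This holds, for instance, when an anchor variable has coefficient $\pm1$ and its conditional density given the other variables is bounded by $M$. Then a maximizer of $\hat A_{Is}(l,h)$ over $L$ has regret at most $C\rho_n+6Mh$ relative to $L$.
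\end{remark}

\begin{remark}
For continuous $F$, the condition in (c) holds whenever $\hat\nu_n$ converges weakly to an atomless distribution almost surely. This follows from the portmanteau theorem, since taking the closure of $\{0<q\le\delta\}$ adds at most two points. It covers the empirical weight, consistent kernel weights and, if $Z$ has a finite variance, uniform and normal weights fitted by moments.
\end{remark}

\section{Examples}

In this section $F$ is continuous, $\Phi$ is the standard normal distribution function, and the constants implied by $\asymp$ may depend on the example.

\subsection{Weights on the Quantile Scale}

For $\nu=F$, condition (\ref{safe}) holds and $b_n\asymp(\log n)/n$. The estimate is therefore root-$n$ normal for every variable $Y$. If $Y$ is continuous and independent of $Z$, direct integration gives
\[
J=(V-\tfrac12)\log\frac{F(Z)}{1-F(Z)},\qquad \sigma=\frac\pi6 .
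\]
At $n=100$ this predicts a standard deviation of $0.052$. Table 1 of Wang and Chang (2011) reports $0.053$ and $0.050$ for independent normal data with a fitted normal weight.

More generally, suppose that $\nu(q\le u)=(2u)^\gamma$ for $0\le u\le1/2$, with $\gamma>0$. For $d\le n$, (\ref{rho}) gives
\[
\rho_n\asymp
\begin{cases}
(d/n)^{1/2},&\gamma>1/2,\\
\{(d/n)\log(en/d)\}^{1/2},&\gamma=1/2,\\
(d/n)^{\gamma},&\gamma<1/2.
\end{cases}
\]
For a continuous $Y$ independent of $Z$, we have $\E\phi_t\phi_{t'}=1/\{12\pi_1(t)\pi_0(t')\}$ when $t\le t'$, and $r_n$ has the same three orders with $d=1$. At $\gamma=1/2$ the root-$n$ rate is lost. The studentized estimate is still asymptotically normal by Corollary \ref{cor:student}, because $\sigma_n^2\asymp\log n$ and $b_n\asymp n^{-1/2}$.

\subsection{Normal Weights}

Let $(Y,Z)$ be standard bivariate normal with correlation $\varrho$, and let $\nu=N(0,\lambda^2)$. Then $\GG_n$ is asymptotically normal exactly when
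\[
\lambda^2<2,\qquad\text{or}\qquad\lambda^2=2\ \text{ and }\ \varrho\ne0 .
\]
To see this, note that Mills' ratio gives $q(t)^{-1}\nu([t,\infty))\,\nu(dt)\asymp\exp\{t^2(1/2-1/\lambda^2)\}\,dt$ for $t>0$. So (\ref{safe}) holds exactly when $\lambda^2<2$. This settles the case $\lambda^2<2$, and also the case $\varrho=0$, in which $v$ is constant. If $\varrho\neq0$, then $|A(t)-1/2|\to1/2$ as $|t|\to\infty$, and for large $t$
\[
\beta(q(t))/\sqrt{q(t)}\asymp t^{-1/2}\exp\{t^2(1/4-1/(2\lambda^2))\}.
\]
This tends to zero exactly when $\lambda^2\le2$. Moreover $v(t)\le\Phi(-|\varrho t|/\sqrt2)$, so $\iint K<\infty$ at $\lambda^2=2$. Thus root-$n$ normality depends on the joint distribution, and not only on the marginals and the weight.

Now let $Z$ be standard lognormal, and let $\nu$ be any normal weight restricted to $(0,\infty)$. For $n\ge2$, all cutting points in $(0,e^{-\sqrt{2\log n}}]$ have $q\le1/n$. Hence $b_n$ is at least a constant multiple of $e^{-\sqrt{2\log n}}$. By Theorem \ref{thm:main}(b), the local minimax risk decreases more slowly than every power of $n$, whatever the variable $Y$ is.

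\section{Conclusion and Discussion}

The empirical estimate of $AUC_I$ attains the local minimax rate at every distribution, for every weight and sample size. For a continuous gold standard, the two quantities $\sigma$ and $\beta$ decide whether it is root-$n$ consistent and whether it is root-$n$ normal. In practice the weight should satisfy (\ref{safe}). The distribution of the gold standard always does, whereas a normal weight need not when the gold standard is skewed. If the smoothed estimate is used for inference and only (W) is known, the window width should be $O(n^{-1/2})$.

Two limitations should be noted. The rates and limit laws concern a nonrandom weight; for estimated weights we prove only uniform strong consistency. Also, the regret bounds concern global maximizers, and we do not show that the threshold gradient algorithm of Wang and Chang (2011) finds one.

\section*{Appendix}

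We drop the argument $t$ when it is fixed, and call the indicators $\one\{Z_i>t\}$ the labels. If $N$ is binomial with mean $\lambda>0$, then
\begin{equation}\label{binom}
\E\frac{\one\{N>0\}}{N}\le\frac2\lambda,\qquad
\E\frac{\one\{N>0\}}{N^2}\le\frac6{\lambda^2},\qquad
\E\Big(\frac N\lambda-1\Big)^4\le\frac4{\lambda^2}\ \text{ if }\lambda\ge1.
\end{equation}
The first two bounds follow from $1/N\le2/(N+1)$ and $1/N^2\le6/\{(N+1)(N+2)\}$. When $N_0N_1>0$, the decomposition of Hoeffding (1948) reads
\begin{equation}\label{hoeff}
\hat A_n(t)-A(t)=\bar\xi_{0,n}+\bar\xi_{1,n}+W_n,\qquad
\PP_n\phi_t=\sum_j\frac{N_j}{n\pi_j}\,\bar\xi_{j,n}.
\end{equation}
Here $\bar\xi_{j,n}$ is the average of $\xi_{jt}(Y_i)$ over group $j$, and $W_n$ is a degenerate two-sample U-statistic. Given the labels, these terms are centered, with second moments at most $1/N_j$ and $1/(N_0N_1)$, respectively. The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2), through the inequality
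\begin{equation}\label{tv}
\mathrm{TV}(P^n,Q^n)\le\sqrt n\,d_H(P,Q)
\end{equation}
for the total variation distance.

\section*{Appendix A: Proof of Optimality of $\hat A_{I,n}$}

Theorem \ref{thm:main} rests on three lemmas.

\begin{lemma}\label{lem:point}
If $nq(t)\ge1$, then
\[
\Big\|\sup_{m\ge n}|\hat A_m(t)-A(t)-\PP_m\phi_t|\Big\|_2\le\frac C{nq},\qquad
\Big\|\sup_{m\ge n}|\hat A_m(t)-A(t)|\Big\|_2\le\frac C{\sqrt{nq}}.
\]
The same holds when $\psi$ is replaced by any Borel function with values in $[0,1]$.
\end{lemma}
\begin{proof}
Let $N_{j,m}$ be the group sizes among the first $m$ subjects, and put $\Delta_j=\sup_{m\ge n}|N_{j,m}/(m\pi_j)-1|$. Sample means form a reverse martingale, so Doob's inequality and (\ref{binom}) give $\|\Delta_j\|_4\le C(nq)^{-1/2}$. Let $\Omega=\{N_{0,n}N_{1,n}>0\}$, and let $D$ be the first supremum in the statement. By (\ref{hoeff}), on $\Omega$,
\[
D\le\sum_j\Delta_j\sup_{m\ge n}|\bar\xi_{j,m}|+\sup_{m\ge n}|W_m| .
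\]
Condition on the entire sequence of labels. Each of $\bar\xi_{j,m}$ and $W_m$ is then the conditional expectation of a fixed random variable, given the events that are invariant under permutations of the first $m$ subjects within groups. They are therefore reverse martingales, as in Berk (1966). By Doob's inequality, the Cauchy--Schwarz inequality and (\ref{binom}),
\[
\E(D^2\one_\Omega)\le C\,\E\Big\{\one_\Omega\Big(\sum_j\frac{\Delta_j^2}{N_{j,n}}+\frac1{N_{0,n}N_{1,n}}\Big)\Big\}\le\frac C{(nq)^2}.
\]
We always have $D\le3+\Delta_0+\Delta_1$, and $\pr(\Omega^c)\le2e^{-nq}$. Hence $\E(D^2\one_{\Omega^c})\le Ce^{-nq/2}$, and the first bound follows. The second follows from the first and Doob's inequality for $\PP_m\phi_t$. Only $0\le\psi\le1$ has been used.
\end{proof}

\begin{lemma}\label{lem:stable}
If $Q\in\mathcal N_n(P)$, then $r_n(Q)\le Cr_n(P)$.
\end{lemma}
\begin{proof}
Mark the quantities belonging to $Q$ with a prime. Let $f,f'$ be densities with respect to a common measure, and let $\|\cdot\|$ be the $L^2$ norm for that measure. Since $|\sqrt{\pi_j}-\sqrt{\pi_j'}|\le d_H$, we have $|\sqrt{nq}-\sqrt{nq'}|\le1/2$. Thus $w_n'\le4w_n$ and $b_n'\le4b_n$.

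Write $\phi_t\sqrt f=\sum_j\pi_j^{-1/2}\xi_{jt}u_j$, where $u_j=\one\{z\in I_j\}\sqrt{f/\pi_j}$ has norm one. Suppose that both $q$ and $q'$ are at least $1/n$. Then $\pi_j'\ge\pi_j/4$, and
\[
|\pi_j^{-1/2}-(\pi_j')^{-1/2}|\le\frac1{\sqrt n\,q},\qquad
\|u_j-u_j'\|\le\frac{2d_H}{\sqrt{\pi_j}}\le\frac1{\sqrt{nq}} .
\]
The second quantity bounds the total variation distance between the conditional distributions of group $j$. So $\sup_y|\xi_{jt}-\xi'_{jt}|\le3(nq)^{-1/2}$, and
\[
\|\phi_t\sqrt f-\phi_t'\sqrt{f'}\|\le C/(\sqrt n\,q)=C\sqrt n\,w_n(t).
\]
If exactly one of $q,q'$ is at least $1/n$, then $nq\le9/4$. The one function that enters $J_n\sqrt f$ or $J_n'\sqrt{f'}$ then has norm at most $\sqrt{2n}\le C\sqrt n\,w_n(t)$. Integration over $t$ gives $|\sigma_n-\sigma_n'|\le C\sqrt n\,b_n$.
\end{proof}

\begin{lemma}\label{lem:modulus}
The modulus $\omega=\sup_{Q\in\mathcal N_n(P)}|AUC_I(Q)-AUC_I(P)|$ is at least $c\,r_n(P)$.
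\end{lemma}
\begin{proof}
Let $\varepsilon=1/(8n)$. Let $Q_x^\pm$ be the mixture of $P$, with weight $1-\varepsilon$, and the uniform distribution on the unit square centered at $(y,z)=(\pm x,x)$. Then $d_H^2\le2\varepsilon$, so $Q_x^\pm\in\mathcal N_n(P)$. For fixed $t$ and large $x$, the added mass consists of cases. As $x\to\infty$,
\[
A_{Q_x^+}(t)-A_{Q_x^-}(t)\to\frac{\varepsilon\,\one\{\pi_0(t)>0\}}{\varepsilon+(1-\varepsilon)\pi_1(t)} .
\]
The limit is nonnegative, and it is at least $w_n(t)/9$ when $\pi_1=q$. Bounded convergence gives $2\omega\ge\frac19\int_{\pi_1=q}w_n\,d\nu$. Squares centered at $(\mp x,-x)$ give the same bound over $\{\pi_0=q\}$. Hence
\begin{equation}\label{om}
\omega\ge b_n/36 .
\end{equation}

It remains to consider the case $\sigma_n/\sqrt n>b_n$. Put $g=J_n/(2\sigma_n\sqrt n)$. Then $\E g=0$, $|g|\le1/2$ and $\E g^2=1/(4n)$. So $dQ=(1+g)\,dP$ defines a member of $\mathcal N_n(P)$. Fix $t$ with $nq\ge1$, and let $g_0,g_1$ be the values of $g$ at an independent control and case, whose $Y$-values are $Y_t^0,Y_t^1$. Then
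\[
A_Q(t)-A(t)=\frac{\E(\phi_tg)+\E[\{\psi(Y_t^1-Y_t^0)-A(t)\}g_0g_1]}{(1+\E g_0)(1+\E g_1)} .
\]
With $\kappa=(4nq)^{-1/2}\le1/2$, we have $\E|g_j|\le\kappa$ and $|\E(\phi_tg)|\le2\kappa$. Therefore
\[
|A_Q(t)-A(t)-\E(\phi_tg)|\le C\kappa^2\le Cw_n(t).
\]
For $nq<1$ we have $|A_Q(t)-A(t)|\le1=w_n(t)$. Integration gives
\[
\omega\ge\E(J_ng)-Cb_n=\frac{\sigma_n}{2\sqrt n}-Cb_n ,
\]
which together with (\ref{om}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Use Lemma \ref{lem:point} on $\{q\ge1/n\}$ and $|\hat A_m(t)-A(t)|\le1=w_n(t)$ elsewhere. Minkowski's integral inequality gives the first bound. Doob's inequality gives $\|\sup_{m\ge n}|\PP_mJ_n|\|_2\le2\sigma_n/\sqrt n$, and hence the second.

(b) Choose $Q\in\mathcal N_n(P)$ with $|AUC_I(Q)-AUC_I(P)|\ge\omega/2$. The sum of the two risks of any $T$ is at least $(\omega/2)\{1-\mathrm{TV}(P^n,Q^n)\}$, which is at least $\omega/4$ by (\ref{tv}). Now apply Lemma \ref{lem:modulus}. The upper bound follows from (a), applied under $Q$, and Lemma \ref{lem:stable}.

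(c) Let $\|\cdot\|_{\PP_n}$ be the norm of $L^2(\PP_n)$, and let $\hat\phi_t$ be $\phi_t$ computed from $\PP_n$. We always have $\|\hat\phi_t\|_{\PP_n}\le\sqrt{2n}$. Suppose that $nq\ge1$, and put $\Delta=\sum_j|N_j/(n\pi_j)-1|$, so that $\E\Delta^2\le4/(nq)$. Let $D_j$ be the Kolmogorov distance between the empirical and true distributions of $Y$ in group $j$. On $\{\Delta\le1/2\}$, the functions $\xi_{jt}$ differ from their empirical versions by at most $2(D_0+D_1)$, and so
\[
\|\hat\phi_t-\phi_t\|_{\PP_n}\le Cq^{-1/2}(\Delta+D_0+D_1).
\]
Since $\E(D_j\mid\text{labels})\le CN_j^{-1/2}$, this event contributes at most $C/(\sqrt n\,q)$ to the expectation. Its complement has probability at most $16/(nq)$ and contributes at most
\[
\sqrt{2n}\,\frac{16}{nq}+\sqrt{\frac2q}\,\frac4{\sqrt{nq}}\le\frac C{\sqrt n\,q}.
\]
Thus $\E\|\hat\phi_t-\phi_t\one\{nq\ge1\}\|_{\PP_n}\le C\sqrt n\,w_n(t)$ for all $t$. Integration gives $\E\big|\hat\sigma-\|J_n\|_{\PP_n}\big|\le C\sqrt n\,b_n$. This suffices if $\sigma_n=0$. Otherwise we add
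\[
\E\big|\|J_n\|_{\PP_n}-\sigma_n\big|\le\frac{\E|\PP_nJ_n^2-\sigma_n^2|}{\sigma_n}\le\frac{\sup|J_n|}{\sqrt n}\le\sqrt n\,b_n .\qedhere
\]
\end{proof}

\section*{Appendix B: Proof of the Criteria for Root-$n$ Behavior}

From now on we discard the cutting points with $q=0$, which contribute no error. Let $\tau(t)=1$ if $F(t)>1/2$ and $\tau(t)=-1$ otherwise, and put $\mu(t)=\E(V\mid Z\in H_t)$. Conditioning on the group of an independent subject gives
\begin{equation}\label{amu}
A(t)-\tfrac12=\tau(t)\,\frac{\mu(t)-1/2}{1-q(t)} .
\end{equation}
Let $N(t)$ be the number of $i\le n$ with $Z_i\in H_t$, and define
\[
\chi_t=\tau(t)\frac{\one\{Z\in H_t\}}{q(t)}\{V-\mu(t)\},\qquad
\bar V_t=\frac{\tau(t)}{N(t)}\sum_{i\le n:\,Z_i\in H_t}\{V_i-\mu(t)\},
\]
with $\bar V_t=0$ if $N(t)=0$. Note that
\begin{equation}\label{vchi}
\bar V_t-\PP_n\chi_t=\Big\{1-\frac{N(t)}{nq(t)}\Big\}\bar V_t .
\end{equation}
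Put $\chi=\int\chi_t\,\nu(dt)$, which is integrable because $\E|\chi_t|\le1$, and $\chi^\delta=\int_{q>\delta}\chi_t\,\nu(dt)$. The positivity in the first of the four lemmas below reflects the martingale structure of nested conditional means, familiar from survival analysis (Efron and Johnstone, 1990).

\begin{lemma}\label{lem:cov}
\begin{itemize}
\item[(i)] $|\phi_t-\chi_t|\le2$, and
\[
\hat A_n(t)-A(t)=\bar V_t-\{A(t)-\tfrac12\}\one\{N(t)=0\}+R_t,\qquad\|R_t\|_2\le C/\sqrt n .
\]
\item[(ii)] $\E\chi_t\chi_{t'}=K(t,t')$ and $0\le n\,\E\bar V_t\bar V_{t'}\le2K(t,t')$.
\item[(iii)] $\E\chi^2=\iint K$, and this is finite if and only if $\sigma<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By symmetry, take $t\in T_1$. With $G_j(y)=\E\psi(y-Y_t^j)$, we have $G_0-G=q(G_0-G_1)$. So $\xi_{1t}-\{G-\mu(t)\}$ is centered among the cases and bounded by $2q$. Since $\pi_0\ge1/2$, the first claim follows. The remainder $R_t$ vanishes if $N(t)=0$. It is bounded by $2$ on $\{N(t)=n\}$, an event of probability at most $2^{-n}$. Otherwise $R_t=(\bar\xi_{1,n}-\bar V_t)+\bar\xi_{0,n}+W_n$, whose second moment given the labels is at most $C(q^2/N_1+1/N_0)$. Now use (\ref{binom}).

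(ii) Let $H_t\subset H_{t'}$. As $V-\mu(t)$ is centered on $\{Z\in H_t\}$, we get $\E\chi_t\chi_{t'}=v(t)/q(t')$. Given the labels at both cutting points, the subjects are independent and the summands of $\bar V_t$ are centered. Only the diagonal terms of the product remain, and
\[
\E\bar V_t\bar V_{t'}=v(t)\,\E\frac{\one\{N(t)>0\}}{N(t')}\le\frac{2v(t)}{nq(t')} .
\]
If the half-lines are disjoint, then $\chi_t\chi_{t'}=0$, and the same conditioning gives $\E\bar V_t\bar V_{t'}=0$.

(iii) The function $\chi^\delta$ is bounded and $K\ge0$. By Fubini's theorem,
\[
\|\chi^\delta\|_2^2=\iint_{\{q>\delta\}^2}K\le\E(\chi\chi^\delta).
\]
Hence $\|\chi^\delta\|_2\le\|\chi\|_2$, and $\iint K\le\E\chi^2$. Fatou's lemma gives the reverse inequality. Finally, $|J-\chi|\le2$.
\end{proof}

\begin{lemma}\label{lem:expand}
If $\sigma<\infty$, then $\GG_n=\sqrt n\,\PP_nJ-\mathcal E_n+o_p(1)$, where
\[
\mathcal E_n=\sqrt n\int\{A(t)-\tfrac12\}\one\{N(t)=0\}\,\nu(dt).
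\]
\end{lemma}
\begin{proof}
The difference $\GG_n-\sqrt n\,\PP_nJ+\mathcal E_n$ is an integral over $t$. For fixed $\delta>0$, the part over $\{q>\delta\}$ tends to zero in $L^2$, by Lemma \ref{lem:point} and $\pr\{N(t)=0\}\le e^{-n\delta}$. The other part equals $\sqrt n\int_{q\le\delta}(\bar V_t+R_t-\PP_n\phi_t)\,d\nu$. By Lemma \ref{lem:cov}, its $L^2$ norm is at most
\[
C\Big(\iint_{\{q\le\delta\}^2}K\Big)^{1/2}+C\nu(0<q\le\delta).
\]
This does not depend on $n$ and tends to zero with $\delta$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $\GG_n$ is bounded in probability, then $\sigma<\infty$.
\end{lemma}
\begin{proof}
Fix $0<\delta<1/2$, and call a subject central if $q(Z_i)>\delta$. When $q(t)\le\delta$, the half-line $H_t$ contains no central subject. By Lemma \ref{lem:cov}(i),
\[
\GG_n=\sqrt n\,\PP_n\chi^\delta+\Xi_n+\sqrt n\int R_t\,\nu(dt)+o_p(1),
\]
where $\Xi_n$ depends only on the noncentral subjects. Here we used that (\ref{vchi}) has $L^1$ norm at most $C/(nq)$.

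Form a second sample by keeping the noncentral subjects and replacing each central subject by an independent draw from $P(\cdot\mid q(Z)>\delta)$. It is again a sample from $P$, and it has the same $\Xi_n$. Marking its statistics with a prime, we obtain
\[
\sqrt n(\PP_n-\PP_n')\chi^\delta=\GG_n-\GG_n'-\sqrt n\int(R_t-R_t')\,\nu(dt)+o_p(1).
\]
Since $\chi^\delta=\chi$ at central subjects, the left side converges to a centered normal distribution with variance $2(1-2\delta)\var\{\chi\mid q(Z)>\delta\}$. On the right, $\GG_n'$ has the distribution of $\GG_n$, and the integral term has $L^2$ norm at most $C$. These terms are bounded in probability uniformly in $n$ and $\delta$. So the limiting variances are bounded as $\delta\downarrow0$. Also $\E\{\chi\mid q(Z)>\delta\}\to\E\chi=0$. Monotone convergence gives $\E\chi^2<\infty$.
\end{proof}

For $j=0,1$ and $x>0$, define
\[
\gamma_{jn}(x)=\sqrt n\int_{T_j\cap\{q\le x/n\}}(A-\tfrac12)\,d\nu,\qquad
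\Gamma_{jn}(x)=\sqrt n\int_{T_j\cap\{q\le x/n\}}|A-\tfrac12|\,d\nu .
\]
Both functions $\Gamma_{jn}\pm\gamma_{jn}$ are nonnegative and nondecreasing.

\begin{lemma}\label{lem:sign}
Let $\sigma<\infty$ and $0<a<b$. There are signs $\epsilon_{jn}$ such that the increment of $\Gamma_{jn}-\epsilon_{jn}\gamma_{jn}$ from $a$ to $b$ tends to zero.
\end{lemma}
\begin{proof}
For large $n$, continuity of $F$ gives $t_0\in T_j$ with $q(t_0)=a/n$. Let $T=\{t\in T_j:a/n<q(t)\le b/n\}$. For $t\in T$ we have $H_{t_0}\subset H_t$, and so
\[
\E(\chi_t\mid Z\in H_{t_0})=\tau(t_0)\{\mu(t_0)-\mu(t)\}/q(t).
\]
Let $\eta(t)$ be the sign of this quantity. By the Cauchy--Schwarz inequality and $K\ge0$,
\[
\frac nb\int_T|\mu(t)-\mu(t_0)|\,\nu(dt)
\le\E\Big\{\int_T\eta(t)\chi_t\,\nu(dt)\ \Big|\ Z\in H_{t_0}\Big\}
\le\Big(\frac na\iint_{T^2}K\Big)^{1/2}=o(\sqrt n).
\]
Choose $\epsilon_{jn}$ so that $\epsilon_{jn}\{A(t_0)-1/2\}\ge0$. By (\ref{amu}), for $t\in T$,
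\[
|A(t)-\tfrac12|-\epsilon_{jn}\{A(t)-\tfrac12\}\le4|\mu(t)-\mu(t_0)| .
\]
The integral of the right side over $T$ is $o(n^{-1/2})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{Sufficiency.} We have
\[
\E|\mathcal E_n|\le\sqrt n\int|A-\tfrac12|\,e^{-nq}\,d\nu=\int_0^\infty\sqrt n\,\beta(x/n)\,e^{-x}\,dx .
\]
This is bounded if $\beta(u)=O(\sqrt u)$. It tends to zero by dominated convergence if $\beta(u)=o(\sqrt u)$. Both conclusions follow from Lemma \ref{lem:expand}.

\emph{Necessity in (a).} Let $\GG_n$ be bounded in probability. Then $\sigma<\infty$ by Lemma \ref{lem:necessary}, and $\mathcal E_n$ is bounded in probability by Lemma \ref{lem:expand}. Put $U_0=n\min_{i\le n}F(Z_i)$ and $U_1=n\min_{i\le n}\{1-F(Z_i)\}$. These variables have continuous distributions, so almost surely
\[
\mathcal E_n=\gamma_{0n}(U_0)+\gamma_{1n}(U_1).
\]
Their joint density is $(1-1/n)\{1-(x_0+x_1)/n\}_+^{n-2}$. By Scheff\'e's lemma, $(U_0,U_1)$ converges in total variation to a pair $(\zeta_0,\zeta_1)$ of independent standard exponential variables. Thus $\gamma_{0n}(\zeta_0)+\gamma_{1n}(\zeta_1)$ is bounded in probability. Replacing $\zeta_j$ by an independent copy $\zeta_j'$ and subtracting shows that $\gamma_{jn}(\zeta_j)-\gamma_{jn}(\zeta_j')$ is also bounded in probability.

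On the event $\{1/2\le\zeta_j'\le1,\ 2\le\zeta_j\le3\}$, which has a fixed positive probability, Lemma \ref{lem:sign} gives
\[
|\gamma_{jn}(\zeta_j)-\gamma_{jn}(\zeta_j')|\ge\Gamma_{jn}(2)-\Gamma_{jn}(1)-o(1).
\]
Hence $\beta(2/n)-\beta(1/n)=O(n^{-1/2})$. Summing over powers of two and using $\beta(0+)=0$, we get $\beta(u)\le C_*\sqrt u$ for all $u$, with $C_*$ depending on $P$ and $\nu$.

\emph{Necessity in (b).} Let $\GG_n$ have a normal limit. By (a), $\sigma<\infty$ and $\Gamma_{jn}(x)\le C_*\sqrt x$. With the signs of Lemma \ref{lem:sign}, $\Gamma_{jn}-\epsilon_{jn}\gamma_{jn}\le2C_*\sqrt a+o(1)$ on $(0,b]$. Letting $a\downarrow0$ and $b\uparrow\infty$ slowly with $n$, we obtain signs for which $\Gamma_{jn}-\epsilon_{jn}\gamma_{jn}\to0$ pointwise. By Helly's selection theorem, every subsequence has a further subsequence along which $\epsilon_{jn}=\epsilon_j$ is constant and $\Gamma_{jn}\to\Gamma_j$ pointwise. The limit $\Gamma_j$ is nondecreasing, with $0\le\Gamma_j(x)\le C_*\sqrt x$.

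For $x_0,x_1\ge0$, let $\Omega_n=\{F(Z)\le x_0/n\text{ or }1-F(Z)\le x_1/n\}$. Since $J\in L^2$, we have $\E(|J|\one_{\Omega_n})=o(n^{-1/2})$. Therefore, for real $\theta$,
\[
\E\big(e^{i\theta\sqrt n\,\PP_nJ}\one\{U_0>x_0,U_1>x_1\}\big)
=\Big\{1-\frac{\theta^2\sigma^2/2+x_0+x_1+o(1)}n\Big\}^n\to e^{-\theta^2\sigma^2/2-x_0-x_1}.
\]
So $(\sqrt n\,\PP_nJ,U_0,U_1)$ converges in distribution to $(\zeta,\zeta_0,\zeta_1)$, with independent components and $\zeta\sim N(0,\sigma^2)$. Along the chosen subsequence, convergence in total variation gives $\gamma_{jn}(U_j)-\epsilon_j\Gamma_j(U_j)\to0$ in probability. As $\Gamma_j$ is continuous almost everywhere, $\GG_n$ converges in distribution to
\[
\zeta-\epsilon_0\Gamma_0(\zeta_0)-\epsilon_1\Gamma_1(\zeta_1).
\]
By the theorem of Cram\'er (1936), if a sum of independent random variables is normal, then each summand is normal or constant. Each $\Gamma_j(\zeta_j)$ is nonnegative and hence constant. The bound $\Gamma_j(x)\le C_*\sqrt x$ then forces $\Gamma_j\equiv0$. Since the subsequence was arbitrary, $\sqrt n\,\beta(1/n)=\Gamma_{0n}(1)+\Gamma_{1n}(1)\to0$. By monotonicity, $\beta(u)=o(\sqrt u)$.
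\end{proof}

\section*{Appendix C: Proof of the Results on the Window Width}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $k_h=S_h-\psi$. This function is odd, $|k_h|$ decreases to zero pointwise as $h\downarrow0$, and $\int|k_h|=2h\log2$.

(a) Fix $t$ with $q(t)>0$ and fix $h>0$. Lemma \ref{lem:point}, applied to $\psi$ and to $|k_h|$, gives almost surely
\[
\limsup_n|\hat A_n(t;h_n)-A(t)|\le\E|k_h(Y_t^1-Y_t^0)| .
\]
The right side tends to zero with $h$. By Fubini's theorem, almost surely $\hat A_n(t;h_n)\to A(t)$ for $\nu$-almost all $t$. Bounded convergence completes the proof.

(b) In the larger group, the density of $Y$ is at most $2M$. So $Y_t^1-Y_t^0$ has a density $f_t\le2M$. It is continuous, being the convolution of a bounded function and an integrable one. Thus $\E|k_h(Y_t^1-Y_t^0)|\le4Mh\log2\le3Mh$, which gives the first two bounds.

Given the labels, and if $N_0N_1>0$, the difference $\hat A_n(t;h)-\hat A_n(t)$ has mean $h\int k_1(x)f_t(hx)\,dx$. This is $o(h)$ because $k_1$ is odd. Its conditional variance is at most $3Mh(1/N_0+1/N_1)$. The difference is zero if $N_0N_1=0$. For $h_n=O(n^{-1/2})$, (\ref{binom}) therefore gives $\sqrt n\,\E|\hat A_n(t;h_n)-\hat A_n(t)|\to0$ for each $t$. This sequence is bounded by $3M\sup_n\sqrt n\,h_n$, so we may integrate over $t$.

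(c) Let $f$ be the standard normal density. For bounded functions $u_1,u_2$, put
\[
\Lambda_n(u_1,u_2)=\sqrt n\int_{\R^2}k_{h_n}(y-y')\,u_1(y)u_2(y')f(y)f(y')\,dy\,dy' .
\]
This form is antisymmetric, and its norm with respect to the supremum norm is at most $C\sqrt n\,h_n$. Let $\mathbb B$ be the Banach space of bounded uniformly continuous functions $u$ with $\int uf=0$. It contains $u_{1n}(y)=\sin(y/h_n)$ and $u_{2n}(y)=\cos(y/h_n)-\exp\{-1/(2h_n^2)\}$. Substituting $y=y'+h_nx$ and using the Riemann--Lebesgue lemma, we get
\[
\frac{\Lambda_n(u_{1n},u_{2n})}{\sqrt n\,h_n}\to\frac12\int f^2\cdot\int k_1(x)\sin x\,dx=-\int f^2\cdot\int_0^\infty S(-x)\sin x\,dx .
\]
The limit is negative because $S(-x)$ is strictly decreasing. So the norms of $\Lambda_n$ on $\mathbb B\times\mathbb B$ are unbounded. The uniform boundedness principle, applied in each argument, gives fixed $u_1,u_2\in\mathbb B$ for which $\Lambda_n(u_1,u_2)$ is unbounded. After rescaling, and changing the sign of $u_2$ if necessary, $|u_1|,|u_2|\le1/3$ and $\Lambda_n(u_1,1+u_2)$ is unbounded.

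Let $(Y,Z)$ have the density $f(y)f(z)[1+u_2(y)+u_1(y)\{2\Phi(z)-1\}]$. Then $f_Z=f$, $f_Y=f(1+u_2)$ and
\[
\pr(Z\le z\mid Y=y)=\Phi(z)-\frac{u_1(y)}{1+u_2(y)}\Phi(z)\{1-\Phi(z)\},
\]
so (W) holds. The densities of $Y_t^1$ and $Y_t^0$ are $f[1+u_2+\Phi(t)u_1]$ and $f[1+u_2-\{1-\Phi(t)\}u_1]$. By antisymmetry,
\[
\sqrt n\{A(t;h_n)-A(t)\}=\Lambda_n(u_1,1+u_2)\qquad\text{for every }t .
\]
Hence $\sqrt n\{AUC_{Is}(h_n)-AUC_I\}$ is unbounded. On the other hand, Lemma \ref{lem:point} gives
\[
\sqrt n\,\E|\hat A_{Is}(h_n)-AUC_{Is}(h_n)|\le C\int q^{-1/2}\,d\nu<\infty ,
\]
its second bound being trivial when $nq<1$. So $\sqrt n\{\hat A_{Is}(h_n)-AUC_I\}$ is not bounded in probability. Finally, $\GG_n$ is asymptotically normal by Corollary \ref{cor:weight}.
\end{proof}

\section*{Appendix D: Proof of the Results on Linear Combinations}

Let $\mathcal B$ consist of the sets $\{x:l^Tx>y\}$ and $\{x:l^Tx\ge y\}$ with $l\in L_s$ and $y\in\R$. Sauer's lemma, applied to each of the $\binom ps$ supports, shows that $\mathcal B$ has VC dimension at most $Cd$. The same is true of the class of sets $B\times I_j(t)$ with $B\in\mathcal B$.

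\begin{lemma}\label{lem:vc}
For independent, identically distributed observations, a square integrable function $a$, and a class $\mathcal C$ of sets with VC dimension at most $D\ge1$,
\[
\E\sup_{B\in\mathcal C}|\PP_n(a\one_B)-\E(a\one_B)|\le C\|a\|_2\sqrt{D/n}.
\]
\end{lemma}
\noindent(This follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $|a|$. The classes used here satisfy their measurability condition.)

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Put $\varepsilon=d/n$ and
\[
a_j(z)=\int_{T_j\cap\{q>\varepsilon\}}\frac{\one\{z\in H_t\}}{q(t)}\,\nu(dt),\qquad a=a_0+a_1 .
\]
Comparison with the integrand of (\ref{rho}) shows that each of
\begin{equation}\label{four}
\nu(0<q\le\varepsilon),\qquad\sqrt\varepsilon\,\nu(q>\varepsilon),\qquad\int_{q>\varepsilon}\frac\varepsilon q\,d\nu,\qquad\sqrt\varepsilon\,\|a(Z)\|_2
\end{equation}
is at most $\rho_n$. That integrand is a positive semidefinite kernel, so $\rho_n$ is subadditive in $\nu$. This gives
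\begin{equation}\label{split}
\rho_n\le\sum_{j=0}^1\big[\nu(T_j\cap\{q\le\varepsilon\})+\sqrt\varepsilon\,\|a_j(Z)\|_2\big].
\end{equation}

(a) Define $G,G_j,\chi_t$ and $\bar V_t$ as before, with $S_h$ and $l^TX$ in place of $\psi$ and $Y$. Regard $G$ and $G_j$ as functions of $x$. These functions, and also $x\mapsto S_h(y-l^Tx)$, are mixtures of indicators of members of $\mathcal B$. Let $D_j$ be the largest difference, over $\mathcal B$, between the empirical and true distributions of $X$ in group $j$.

Take $t\in T_1$ with $q>\varepsilon$; the case $t\in T_0$ is symmetric because $S_h(u)+S_h(-u)=1$. Suppose that both groups are nonempty. Replacing the empirical distribution of the controls by the true one changes $\hat A_n(t;l,h)$ by at most $D_0$. By $G_0-G=q(G_0-G_1)$, $|\bar V_t|\le D_1$ and (\ref{vchi}),
\[
\sup_{l,h}|\hat A_n(t;l,h)-A(t;l,h)-\PP_n\chi_t|\le D_0+2qD_1+\Big|1-\frac{N_1}{nq}\Big|D_1 .
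\]
Lemma \ref{lem:vc} gives $\E(D_j\mid\text{labels})\le C\sqrt{d/N_j}$. The events $N_1=0$ and $N_1=n$ add at most $e^{-nq}+2q^{n-1}$ to the expectation of the left side. By (\ref{binom}) and $d\ge1$, that expectation is at most $C(\sqrt\varepsilon+\varepsilon/q)$. For $q\le\varepsilon$ we bound the error by one. In view of (\ref{four}), it remains to bound $\E\sup_{l,h}|\PP_n\chi^\varepsilon|$.

If $z\in H_t$, then $\tau(z)=\tau(t)$. Hence
\[
\chi^\varepsilon(x,z)=\tau(z)a(z)\Big\{G(x)-\int G(x')\,\Pi(z,dx')\Big\}.
\]
Here $\Pi(z,\cdot)$ is the mixture of the distributions of $X$ given $Z\in H_t$, with mixing distribution $\one\{z\in H_t,\,q(t)>\varepsilon\}\,\nu(dt)/\{a(z)q(t)\}$. It is arbitrary when $a(z)=0$, and it does not depend on $l$ or $h$. Given the data, draw $X_i'$ from $\Pi(Z_i,\cdot)$ independently. By Jensen's inequality,
\[
\E\sup_{l,h}|\PP_n\chi^\varepsilon|\le\E\sup_{l,h}\Big|\frac1n\sum_{i=1}^n\tau(Z_i)a(Z_i)\{G(X_i)-G(X_i')\}\Big| .
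\]
The two averages on the right have the same expectation, since $\E\chi^\varepsilon=0$. Center both, and apply Lemma \ref{lem:vc} to the samples $(X_i,Z_i)$ and $(X_i',Z_i)$. The result is at most $C\sqrt\varepsilon\,\|a(Z)\|_2\le C\rho_n$. The regret of a maximizer is at most twice the expected uniform error at $h=0$.

(b) We use a signed version of the usual shattering construction for sparse half-spaces (see Abramovich and Grinshtein, 2019). Let $m=1+\lfloor\log_2(p/s)\rfloor$ and $k=sm\ge d/2$. Take $s$ disjoint blocks of $2^{m-1}$ coordinates. Index the coordinates of a block by the vectors $\eta\in\{\pm1\}^m$ with $\eta_1=1$. Attach $m$ points to each block, the $i$th having the entry $\eta_i$ in coordinate $\eta$ and zeros outside the block. Call all these points $x_1,\dots,x_k$. For each $\omega\in\{\pm1\}^k$, a choice of one signed coordinate in each block gives $l_\omega\in L_s$ with $l_\omega^Tx_i=\omega_i$ for all $i$.

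Let $g$ satisfy $|g|\le1$, $\int g\,dF=0$ and $\int g^2\,dF\le\varepsilon/64$. Under $P_\omega$, let $X$ be uniform on the $2k$ points $\pm x_i$. Given $X=\pm x_i$, let $Z$ have the density $1\pm\omega_ig$ with respect to $F$. Then $Z\sim F$. With $g_j(t)=\E\{g(Z)\mid Z\in I_j(t)\}$, the point $\pm x_i$ has probability $\{1\pm\omega_ig_j(t)\}/(2k)$ in group $j$. Since $\psi-1/2$ is odd,
\[
AUC_I(l)=\frac12+\frac\Theta k\sum_{i=1}^k\omega_iu_i(l),\qquad\Theta=\int(g_1-g_0)\,d\nu ,
\]
where $u_i(l)=\E\psi(l^Tx_i-l^TX)-1/2\in[-1/2,1/2]$ does not depend on $\omega$. Moreover $u_i(l_\omega)=\omega_i/4$.

If $\omega$ and $\omega'$ differ in one coordinate, then $d_H(P_\omega,P_{\omega'})^2\le(2/k)\int g^2\,dF\le1/(16n)$. By (\ref{tv}), the distributions of the two samples are within total variation distance $1/4$. So the average of $\E_\omega\{\omega_iu_i(\hat l)\}$ over $\omega$ is at most $1/8$ for each $i$. If $\Theta\ge0$, the regret is therefore at least $\Theta/8$ for some $\omega$.

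To choose $g$, let $f$ be nondecreasing with values in $[0,1]$, zero on $\{F\le1/2\}$, and such that $\E f(Z)^2\le\varepsilon$. Take $g=\{f-\E f(Z)\}/8$. Then $g_1\ge g_0$ for all $t$. For $t\in T_1$, we have $\E\{f(Z)\mid Z>t\}\ge2\E f(Z)$ and $\E\{f(Z)\mid Z\le t\}\le\E f(Z)$. Hence
\[
16\,\Theta\ge\int_{T_1}\E\{f(Z)\mid Z\in H_t\}\,\nu(dt).
\]
For $f=\one\{F>1/2,\ 1-F\le\varepsilon\}$, the right side is at least $\nu(T_1\cap\{q\le\varepsilon\})$. If $a_1\not\equiv0$, we may also take $f=\sqrt\varepsilon\,a_1/\|a_1(Z)\|_2$. This is at most one, because $a_1$ attains its maximum on the set $\{1-F\le\varepsilon\}$, which has probability $\varepsilon$. The right side is then at least $\E\{f(Z)a_1(Z)\}=\sqrt\varepsilon\,\|a_1(Z)\|_2$. The two terms for $T_0$ are obtained in the same way, with $f$ nonincreasing and $g=-\{f-\E f(Z)\}/8$. By (\ref{split}), one of these four choices gives $\Theta\ge\rho_n/64$.

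(c) Let $D$ be the supremum of $|(\PP_n-P)(B\times I_j(t))|$ over $B\in\mathcal B$, $j$ and $t$. Lemma \ref{lem:vc} gives $\E D\to0$, and the bounded differences inequality gives $\pr(D>\E D+x)\le e^{-2nx^2}$. By the Borel--Cantelli lemma, $D\to0$ almost surely. If $q(t)>\delta>D$, both groups are nonempty, and for all $l$ and $h$,
\[
|\hat A_n(t;l,h)-A(t;l,h)|\le D_0+D_1\le4D/\delta .
\]
The supremum in (c) is thus eventually at most $4D/\delta+\hat\nu_n(0<q\le\delta)$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F., Grinshtein, V., 2019. High-dimensional classification by sparse logistic regression. IEEE Trans. Inform. Theory 65, 3068--3079.

Berk, R.H., 1966. Limiting behavior of posterior distributions when the model is incorrect. Ann. Math. Statist. 37, 51--58.

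Cai, T.T., Low, M.G., 2015. A framework for estimation of convex functions. Statist. Sinica 25, 423--456.

Chang, Y.-c.I., 2013. Maximizing an ROC-type measure via linear combination of markers when the gold reference is continuous. Stat. Med. 32, 1893--1903.

Cl\'emen\c{c}on, S., Lugosi, G., Vayatis, N., 2008. Ranking and empirical minimization of U-statistics. Ann. Statist. 36, 844--874.

Cram\'er, H., 1936. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. Math. Z. 41, 405--414.

DeLong, E.R., DeLong, D.M., Clarke-Pearson, D.L., 1988. Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. Biometrics 44, 837--845.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633--667.

Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. Ann. Statist. 18, 38--62.

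Fan, Y., Han, F., Li, W., Zhou, X.-H., 2020. On rank estimators in increasing dimensions. J. Econometrics 214, 379--412.

Gneiting, T., Walz, E.-M., 2022. Receiver operating characteristic (ROC) movies, universal ROC (UROC) curves, and coefficient of predictive ability (CPA). Mach. Learn. 111, 2769--2797.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

Hung, H., Chiang, C.-T., 2011. Nonparametric methodology for the time-dependent partial area under the ROC curve. arXiv:1103.1963.

Ma, S., Huang, J., 2005. Regularized ROC method for disease classification and biomarker selection with microarray data. Bioinformatics 21, 4356--4362.

Mason, D.M., Shorack, G.R., 1992. Necessary and sufficient conditions for asymptotic normality of L-statistics. Ann. Probab. 20, 1779--1804.

Obuchowski, N.A., 2006. An ROC-type measure of diagnostic accuracy when the gold standard is continuous-scale. Stat. Med. 25, 481--493.

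Ruymgaart, F.H., 1974. Asymptotic normality of nonparametric tests for independence. Ann. Statist. 2, 892--910.

Ruymgaart, F.H., Shorack, G.R., van Zwet, W.R., 1972. Asymptotic normality of nonparametric tests for independence. Ann. Math. Statist. 43, 1122--1135.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Walz, E.-M., Eberl, A., Gneiting, T., 2025. Assessing monotone dependence: area under the curve meets rank correlation. arXiv:2510.17994.

Wang, Z., Chang, Y.-c.I., 2011. Evaluating the diagnostic powers of variables and their linear combinations when the gold standard is continuous. arXiv:1105.1575.

\endgroup
\end{document}
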